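# Identifiability of binned univariate Gaussian mixtures by using Pascal's triangle

Claude

*Autonomous unpublished manuscript*

**Résumé.** Antonazzo, Biernacki et Keribin ont établi qu'un mélange de $K$ gaussiennes univariées est identifiable à partir de données regroupées dès que la grille compte $R>4K-3$ points. Nous en donnons une preuve courte et autonome, qui remplace la convolution gaussienne par un comptage de signes dans le triangle de Pascal. Nous montrons aussi que, pour des poids, moyennes et variances libres, aucune grille plus petite n'identifie tous ces mélanges.

**Mots-clés.** Mélanges gaussiens, données regroupées, identifiabilité, changements de signe.

**Abstract.** Antonazzo, Biernacki and Keribin established that a mixture of $K$ univariate Gaussians is identifiable from binned data when the grid has $R>4K-3$ points. We give a short, self-contained proof, in which Gaussian convolution is replaced by a count of signs in Pascal's triangle. We also show that, when weights, means and variances are free, no smaller grid identifies all such mixtures.

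**Keywords.** Gaussian mixtures, binned data, identifiability, sign changes.

## 1 Introduction

Binning a real sample on a grid of $R$ points keeps only $R+1$ counts. Fitting a Gaussian mixture to such counts goes back at least to McLachlan & Jones (1988), and Antonazzo, Biernacki & Keribin (2020) proposed to bin very large samples deliberately, in order to save memory and time. Their result on mixtures (their Proposition 3.1) states that $K$ components remain identifiable whenever $R>4K-3$.

They obtain it from Proposition 11.5 of Valiant (2012), a bound on the zeros of a linear combination of Gaussian densities which is due to Kalai, Moitra & Valiant (2010). That bound holds all the difficulty. Its original proof combines a theorem of Hummel & Gidas (1984) on the heat equation with a perturbation by a very narrow Gaussian. Self-contained proofs of the version for sign changes were recently given by Zhang & Zhang (2026, Lemmas B.6–B.7) and by Nguyen, Le, Rinaldo & Ho (2026, Lemmas G.1–G.3). Both first establish that Gaussian convolution creates no sign change, and then apply this theorem within an induction on the components.

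In this note, we show that the theorem on Gaussian convolution can be left out. We replace each Gaussian by a row of Pascal's triangle, count signs in a finite list of numbers, and take one pointwise limit at the end. The proof involves no heat equation, no signed measure, no perturbation of zeros, and neither Rolle's theorem nor Descartes' rule.

A small example displays the whole mechanism. The combination of three rows

$$(1,5,10,10,5,1)-6\,(0,1,3,3,1,0)+7\,(0,0,1,1,0,0)$$

can be produced as in Table 1. Adding neighbours never raises the number of sign changes. Each row after the first enters through a single entry, and so raises this number by at most two.

| Operation | List obtained | Sign changes |
|---|---|---|
| start | $1$ | 0 |
| add neighbours, twice | $1,\ 2,\ 1$ | 0 |
| add $-6$ to one entry | $1,\ -4,\ 1$ | 2 |
| add neighbours, twice | $1,\ -2,\ -6,\ -2,\ 1$ | 2 |
| add $7$ to one entry | $1,\ -2,\ 1,\ -2,\ 1$ | 4 |
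| add neighbours, once | $1,\ -1,\ -1,\ -1,\ -1,\ 1$ | 2 |

*Table 1: Three rows of Pascal's triangle combined by elementary operations.*

The ingredients have earlier sources. The finite count is Proposition 2.4 of Avendaño (2009), where it serves to bound the real roots of a sparse polynomial on a line; we reprove it below. Its induction is the discrete counterpart of the one of Kalai et al. (2010). The limit is de Moivre's, and reaching the Gaussian kernel through repeated averaging is a classical idea in the theory of variation diminishing transforms (see Karlin, 1968). The comparison of tails in Section 3 is the standard argument for unbinned mixtures, in the spirit of Teicher (1963). Our contribution is to notice that Avendaño's count, completed *before* the limit is taken, gives the Gaussian bound at once.

Section 2 counts sign changes, first for binomial rows and then for Gaussians. Section 3 deduces identifiability, and then shows in a separate complement that the condition $R>4K-3$ is necessary on every grid.

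## 2 Preliminary work: counting sign changes

### 2.1 Notations

A real function $u$, defined on $\mathbb Z$ or on $\mathbb R$, *alternates* at $x_0<\dots<x_r$ if $u(x_{k-1})u(x_k)<0$ for $k=1,\dots,r$. We denote by $V(u)$ the supremum of such $r\ge0$, that is, the number of sign changes of $u$.

For sequences indexed by $\mathbb Z$, let $\delta_p$ be the indicator of the index $p$, and let $T$ be Pascal's rule,

$$(Tu)(j)=u(j-1)+u(j).$$

Thus $(T^q\delta_p)(j)=\binom{q}{j-p}$, where $\binom qk=0$ outside $0\le k\le q$.

### 2.2 Theoretical results

#### 2.2.1 Binomial rows

**Proposition 2.1** (Avendaño, 2009). *Let $N\ge1$ and $u=\sum_{i=1}^N c_i\,T^{q_i}\delta_{p_i}$, with real $c_i$, integers $p_i$ and integers $q_i\ge0$. Then $V(u)\le 2N-2$.*

*Proof.* We check the two facts seen in Table 1, for any sequence $v$.

(a) $V(Tv)\le V(v)$. Suppose that $Tv$ alternates at $j_0<\dots<j_r$. Choose $j_k'\in\{j_k-1,j_k\}$ such that $v(j_k')$ has the sign of the sum $v(j_k-1)+v(j_k)$. Then $j'_{k-1}\le j'_k$, and equality is excluded because the signs are opposite. So $v$ alternates at $j_0'<\dots<j_r'$.

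(b) $V(v+c\delta_p)\le V(v)+2$. Take a list of at least three indices at which $v+c\delta_p$ alternates. If it contains $p$, delete $p$ and one of its neighbours in the list. Then $v$ alternates at the remaining indices.

We now argue by induction on $N$. For $N=1$ there is no sign change. For $N>1$, number the terms so that $q_N$ is the smallest exponent. Then

$$u=T^{q_N}(v+c_N\delta_{p_N}),\qquad v=\sum_{i<N}c_i\,T^{q_i-q_N}\delta_{p_i},$$

and (a), (b) and the induction hypothesis give $V(u)\le V(v)+2\le 2N-2$. ∎

#### 2.2.2 Gaussians

**Proposition 2.2.** *Let $N\ge 1$ and*

$$h(x)=\sum_{i=1}^N c_i\exp\Big(-\frac{(x-\mu_i)^2}{2\sigma_i^2}\Big),\tag{1}$$

*with real $c_i,\mu_i$ and $\sigma_i>0$. Then $V(h)\le 2N-2$.*

*Proof.* For an integer $m\ge1$, put $s_i=\lceil 2m^2\sigma_i^2\rceil$ and

$$u_m(j)=\sum_{i=1}^N c_i\binom{2s_i}{s_i+j-\lfloor m\mu_i\rfloor}\Big/\binom{2s_i}{s_i}.$$

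Proposition 2.1 gives $V(u_m)\le 2N-2$.

Fix $x$ and $i$, and write $s=s_i$ and $k=\big|\lfloor mx\rfloor-\lfloor m\mu_i\rfloor\big|=m|x-\mu_i|+O(1)$. As $m\to\infty$,

$$\binom{2s}{s\pm k}\Big/\binom{2s}{s}=\prod_{l=1}^k\frac{1-(l-1)/s}{1+l/s}=\exp\Big(-\frac{k^2}{s}+O\Big(\frac{k^3}{s^2}\Big)\Big)\longrightarrow\exp\Big(-\frac{(x-\mu_i)^2}{2\sigma_i^2}\Big).$$

Hence $u_m(\lfloor mx\rfloor)\to h(x)$ for every $x$. If $h$ alternates at $x_0<\dots<x_r$, then for large $m$ the sequence $u_m$ alternates at $\lfloor mx_0\rfloor<\dots<\lfloor mx_r\rfloor$. So $r\le 2N-2$. ∎

## 3 Main work: binned univariate Gaussian mixtures

### 3.1 Notations

Let $\phi(\cdot;\mu,\sigma^2)$ be the Gaussian density and $\Phi$ the standard Gaussian cdf. For $K\ge1$, we consider the mixtures

$$f(x;\boldsymbol\theta)=\sum_{k=1}^K\pi_k\,\phi(x;\mu_k,\sigma_k^2),\qquad \pi_k>0,\quad\sum_{k=1}^K\pi_k=1,\quad\sigma_k>0 .$$

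A grid is any list of real numbers $a_1<\dots<a_R$ with $R\ge1$. It defines the bins $B_0=(-\infty,a_1)$, $B_j=[a_j,a_{j+1})$ for $0<j<R$, and $B_R=[a_R,\infty)$. The counts of an i.i.d. sample are multinomial, so knowing their law amounts to knowing the vector $\boldsymbol p(\boldsymbol\theta)$ with entries

$$p_j(\boldsymbol\theta)=\int_{B_j}f(x;\boldsymbol\theta)\,dx,\qquad j=0,\dots,R.$$

As usual, two parameters are *equivalent* if they give the same total weight to each pair $(\mu,\sigma^2)$. For mixtures with distinct components, this means equality up to the labels. The binned model is *identifiable* if $\boldsymbol p(\boldsymbol\theta)=\boldsymbol p(\boldsymbol\theta')$ implies that $\boldsymbol\theta$ and $\boldsymbol\theta'$ are equivalent.

### 3.2 Theoretical results

#### 3.2.1 Identifiability

**Proposition 3.1** (Antonazzo et al., 2020). *On every grid with $R>4K-3$ points, the binned model of $K$ univariate Gaussians is identifiable.*

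*Proof.* Suppose that $\boldsymbol p(\boldsymbol\theta)=\boldsymbol p(\boldsymbol\theta')$ for two inequivalent parameters. After collecting equal components, $h=f(\cdot;\boldsymbol\theta)-f(\cdot;\boldsymbol\theta')$ has the form (1), with $1\le N\le 2K$, nonzero $c_i$ and distinct pairs $(\mu_i,\sigma_i^2)$.

Among the terms of largest variance, the one of largest mean dominates all other terms as $x\to+\infty$. So $h$ is not the zero function and, being analytic, it vanishes identically on no bin. Since its integral over each bin is zero, $h$ takes both signs in each bin.

Choose $x_0<x_1$ in $B_0$ with $h(x_0)h(x_1)<0$. Then, for $j=1,\dots,R$, choose $x_{j+1}\in B_j$ with $h(x_j)h(x_{j+1})<0$. By Proposition 2.2,

$$R+1\le V(h)\le 2N-2\le 4K-2,$$

which contradicts $R>4K-3$. ∎

This completes the proof of the main result. The case $K=1$ is the condition $R\ge2$ for a single Gaussian (Proposition 2.1 of Antonazzo et al.).

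#### 3.2.2 Necessity of the condition

The model has only $3K-1$ free parameters, so one might hope that a well-placed grid could be smaller. The next proposition, which is independent of the proof above, excludes this. An analogous statement for moments, namely that $4K-2$ of them are needed, is due to Gandhi & Borns-Weil (2016).

**Proposition 3.2.** *On every grid with $R\le4K-3$ points, there are two inequivalent mixtures, each with $K$ distinct components, that have the same bin probabilities.*

*Proof.* By adding points to the grid, we may assume $R=4K-3$. We match the bins $A=B_0$ and $A'=B_{2K-1}$ with two wide Gaussians, and the other bins, two at a time, with narrow ones.

*The wide Gaussians.* Let $P_\mu$ be the law $N(\mu,2)$, and put

$$\rho(\mu)=\frac{P_\mu(A')}{P_\mu(A)}=\frac{\int_{A'}e^{\mu(x-a_1)/2-x^2/4}\,dx}{\int_{A}e^{\mu(x-a_1)/2-x^2/4}\,dx}.$$

Since $x-a_1$ is negative inside $A$ and positive inside $A'$, we have $\rho'>0$, and $\rho$ maps $\mathbb R$ onto $(0,\infty)$. We can therefore choose $\mu$, and then $c>0$, such that

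$$g=\phi(\cdot;0,1)-c\,\phi(\cdot;\mu,2)$$

has integral zero over both $A$ and $A'$. The sign of $g$ is that of a concave quadratic, which must have one root inside $A$ and one inside $A'$. Hence $g>0$ on $B_1,\dots,B_{2K-2}$ and $g<0$ on $B_{2K},\dots,B_{4K-3}$.

*The narrow Gaussians.* Split each of these two runs into $K-1$ pairs of adjacent bins (there are none if $K=1$). Let $b_l$ be the common endpoint of the $l$-th pair. The integrals of $g$ over its left and right bins have the same sign, so they can be written $w_l\Phi(-t_l)$ and $w_l\Phi(t_l)$. Exactly $K-1$ of the $w_l$ are positive and $K-1$ are negative. Denote by $\xi^0\in\mathbb R^{4K-2}$ the value of $\xi=(c,\mu,(w_l,t_l)_l)$ just constructed.

For $\tau\ne0$ and $\xi$ near $\xi^0$, let $F(\tau,\xi)\in\mathbb R^{4K-2}$ be the vector of bin integrals of

$$h_{\tau,\xi}=\phi(\cdot;0,1)-c\,\phi(\cdot;\mu,2)-\sum_{l=1}^{2K-2}w_l\,\phi(\cdot;\,b_l+|\tau|t_l,\,\tau^2).$$

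The $l$-th narrow Gaussian has mass $\Phi\big((a_j-b_l)/|\tau|-t_l\big)$ to the left of $a_j$. This equals $\Phi(-t_l)$ if $a_j=b_l$. Otherwise, as $\tau\to0$, it tends to $0$ or $1$ and its derivative in $t_l$ tends to $0$, locally uniformly in $t_l$. So $F$ and $\partial_\xi F$ extend continuously to $\tau=0$, and $F(0,\xi^0)=0$.

*Exact matching.* At $\tau=0$, the variables $(w_l,t_l)$ affect only the $l$-th pair of bins. The matrix $\partial_\xi F(0,\xi^0)$ is thus block triangular. Up to sign, its diagonal blocks have determinants $c\,P_\mu(A)^2\rho'(\mu)$ and $w_l\,\phi(t_l;0,1)$, all nonzero. The implicit function theorem with a continuous parameter gives $\xi(\tau)\to\xi^0$ such that $F(\tau,\xi(\tau))=0$ for small $\tau$.

For small $\tau>0$, the function $h_{\tau,\xi(\tau)}$ combines $2K$ distinct Gaussians, $K$ with positive and $K$ with negative coefficients. Its integral over $\mathbb R$ is zero, so the two groups have the same total weight in absolute value. Dividing each group by this weight gives the two mixtures. ∎

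#### 3.2.3 Other properties as future work

By Propositions 3.1 and 3.2, the full model is identifiable if and only if $R\ge4K-2$, wherever the grid points are placed. Both statements are qualitative. They do not address the precision of the estimates, the choice of a grid, or the identifiability of generic parameters on smaller grids.
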